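# Global Convergence of the Bayesian EM Algorithm for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation-maximization (EM) has been used for four decades to learn linear dynamical systems, but its standard guarantees reach only stationary points. We prove that maximum a posteriori EM (MAP-EM), with an explicit and arbitrarily weak prior, converges globally on this problem. The result holds for almost every stable system, of any order and with any number of outputs, and the fitted order may exceed the true one. Every trajectory converges. From almost every initial condition, the limit reproduces the true output spectrum up to an error that vanishes with the prior weight and the error in the data autocovariances. No condition is placed on the signal-to-noise ratio. The main tool is a smoothing inequality that rules out stable equilibria of EM with spurious modes near the unit circle.

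## 1 Introduction

The starting point of this work is Romero, Das, Chen and Pequito (2020), who treat MAP-EM as a discrete-time dynamical system and use the log-posterior as a Lyapunov function. Their global theorem assumes that EM has a single fixed point, which is rarely the case in latent-variable models. This leaves open whether EM finds the right answer when it has many fixed points.

Positive answers are known for a few models with independent samples. These include mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), univariate Gaussian location mixtures (arXiv:2612.34252), and separated mixtures fitted by over-parameterized gradient EM (Zhou et al., 2025). In other cases the answer is negative (Jin et al., 2016). The basic latent-variable model of systems and control is the linear state-space model, to which EM has been applied since Shumway and Stoffer (1982). For this model, the guarantees we know of for an arbitrary start give only stationarity (Wu, 1983; Gibson and Ninness, 2005).

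The closest earlier results concern the cost function or other algorithms. Åström and Söderström (1974) classified the critical points of the asymptotic likelihood of a scalar ARMA model, and Stoica and Söderström (1982) treated multivariable moving averages. In filtering and control, critical points with a minimal realization of full order are globally optimal (Bernstein and Hyland, 1985; Tang et al., 2021), while non-minimal ones can be saddles of high order (Zheng et al., 2022). Hardt et al. (2018) proved convergence of a gradient method under a restriction on the characteristic polynomial. Umenberger et al. (2022) obtained global convergence of policy search for output estimation by adding a barrier that keeps the filter informative.

In this paper, we prove global convergence of MAP-EM for multivariable state-space models. Classifying the minimal critical points is only a first step. A trajectory may also approach a singular noise covariance, a pole-zero cancellation on the unit circle, or a saddle without negative curvature. A prior keeps the trajectory away from the boundary, but it could create new local optima at all three places. We show that, for almost every true system, a determinant prior creates none that is spurious.

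Compared to Romero et al., we assume nothing about the number of fixed points. The prior weight may also vanish at any rate relative to the sampling error, so a fixed prior with a growing data record is covered.

## 2 Background: MAP-EM for Linear Dynamical Systems

Consider the stationary process with hidden state $x_t\in\mathbb R^n$ and output $y_t\in\mathbb R^p$ given by
$$\begin{bmatrix}x_{t+1}\\ y_t\end{bmatrix}=\Gamma x_t+e_t,\qquad \Gamma=\begin{bmatrix}A\\ C\end{bmatrix},\qquad e_t\overset{\text{iid}}{\sim}\mathcal N(0,\Pi).\tag{1}$$
The parameter $\theta=(A,C,\Pi)$ ranges over the set $\Theta_n$ where $A$ is stable (spectral radius below one) and $\Pi\succ0$. Let $P=\mathbb E x_tx_t^\top$ and $G=\mathbb E x_{t+1}y_t^\top$.

We write $\int$ for the average over $|z|=1$, $f_j$ for the coefficient of $z^j$ in $f$, and $|\cdot|$ for the Frobenius norm. The output spectrum $\Phi=\Phi_\theta$ has coefficients $\Phi_j=\mathbb Ey_ty_{t-j}^\top$, equal to $CA^{j-1}G$ for $j\ge1$. Only $\Phi$ can be identified from outputs. We put $\Psi=\Phi^{-1}$. The true system $\theta^\star\in\Theta_{n_\star}$ has spectrum $\Phi^\star$, and we fit any order $n\ge n_\star$.

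The data enter through a continuous spectrum $\hat\Phi\succ0$ with real coefficients. For an infinite record, $\hat\Phi=\Phi^\star$. For a record of length $T$, we form $\hat\Phi$ from the sample autocovariances up to a lag $M$. Its error is measured by $\|f\|_w=\sum_j(1+|j|)|f_j|$.

We use the improper prior $(\det\Pi/\det P)^{\nu/2}$, which does not depend on the state basis, and set $\tau=\nu/T<1$. With Whittle's form of the likelihood, the negative log-posterior, scaled by $2/T$, is
$$\ell=L+\tau R,\qquad L=\int\big[\operatorname{tr}\Psi\hat\Phi-\log\det\Psi\big],\qquad R=\log\det P-\log\det\Pi.\tag{2}$$

The inverse spectrum of the complete data $(x,y)$ is
$$K=N^*\Pi^{-1}N=\begin{bmatrix}J&-B\\-B^*&D\end{bmatrix},\qquad N=\begin{bmatrix}z^{-1}I-A&0\\-C&I\end{bmatrix}.\tag{3}$$
Here $J=J_0+J_1z+J_1^\top z^{-1}$, $B=B_0+B_1z$, and $D$ is constant. The steady-state Kalman smoother is $H=J^{-1}B$, and its error has spectrum $J^{-1}$. The E-step forms
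$$\Sigma_\theta=\begin{bmatrix}J^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}H\\I\end{bmatrix}\hat\Phi\begin{bmatrix}H\\I\end{bmatrix}^*,$$
and the M-step is
$$\hat\theta_{k+1}=\arg\min_{\theta\in\Theta_n}\Big\{\log\det\Pi+\int\operatorname{tr}K\Sigma_{\hat\theta_k}+\tau R\Big\}.\tag{4}$$
The middle term is the expected value of $e_t^\top\Pi^{-1}e_t$ under the smoothed moments. For $\tau=0$, (4) is the usual regression of $(x_{t+1},y_t)$ on $x_t$.

### 2.1 A Frequency-Domain Perspective

We use two sets of coordinates. The first suits the iteration and the second suits the cost.

**Proposition 1.** *(i) The map $\theta\mapsto K$ is an analytic diffeomorphism onto the open convex cone of triples $(J,B,D)$ for which $K\succ0$ on the circle. Moreover, $\int\log\det K=-\log\det\Pi$.*

*(ii) There are global analytic coordinates $(F,U,V,\Psi_0,S)$ on $\Theta_n$, with $F,S$ of size $n\times n$, such that $\Psi_j=VF^{j-1}U$ for $j\ge1$ and*
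$$H=SH_++H_-,\qquad H_+=\sum_{j\ge1}F^{j-1}Uz^j,\qquad H_-=-\sum_{j\ge0}(VF^j)^\top z^{-j}.$$
*They are constrained only by $S\succ0$, $S-F^\top SF\succ0$ and $\Psi\succ0$. A change of state basis acts on $(F,U,V)$ by similarity and on $S$ by congruence. The matrix $F$ is singular exactly when $J_1$ is. Finally,*
$$\begin{aligned}\ell&=\int\big[\operatorname{tr}\Psi\hat\Phi-(1-\tau)\log\det\Psi\big]+\tau\rho,\\ \rho&=\log\det P-\log\det(S-F^\top SF),\qquad P=S+\int H\Phi H^*.\end{aligned}\tag{5}$$

Proofs omitted from the main text are in the appendices.

## 3 The Dynamical Systems Approach

As a function of $K$, the cost splits as $\ell=\mathcal A-\mathcal B$, where
$$\mathcal A=-(1-\tau)\int\log\det K+\tau\log\det P,\qquad \mathcal B=-\int\big[\operatorname{tr}\Psi\hat\Phi+\log\det J\big].$$

**Lemma 2.** *Let $0\le\tau<1$. Then $\nabla^2\mathcal A\succ0$. The function $\mathcal B$ is a linear function of $D$ plus a function of $(J,B)$ with positive definite Hessian. The M-step has a unique solution, given by*
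$$\nabla\mathcal A(K_{k+1})=\nabla\mathcal B(K_k).\tag{6}$$
*The resulting map is analytic and commutes with changes of state basis.*

The M-step is therefore a smooth convex problem whose size does not depend on $T$.

### 3.1 Equilibria

By (6), the equilibria of EM are the critical points of $\ell$. We first examine the population cost $L^\star$, which is $L$ with $\hat\Phi=\Phi^\star$.

Call $\Psi\succ0$ *stationary of degree $m$* if it has a minimal realization $(F,U,V,\Psi_0)$ of order $m$, with $F$ stable, at which $L^\star$ is critical. It suffices that some stable realization be critical. Indeed, in the Kalman decomposition the minimal part is a diagonal block that can be varied freely.

**Proposition 3.** *A stationary $\Psi$ has degree $m\le n_\star$. If $m=n_\star$, then $\Phi=\Phi^\star$.*

This is the likelihood version of the full-order results cited in the introduction, and it has a similar proof. To a stationary $\Psi$ of lower degree we attach the residual
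$$E(a)=\sum_{j\ge1}(\Phi^\star_j-\Phi_j)a^{j-1},\qquad |a|\le1.$$
It measures the first-order benefit of adding a mode at $a$. A *zero* of $E$ is a point where the whole matrix vanishes.

**Assumption 1.** Every stationary $\Psi$ of degree $m<n_\star$ satisfies one of the following.

- **(a)** $E$ has no zero in the closed unit disk.
- **(b)** $p=1$, and $E$ has no zero at the origin or on the circle. The eigenvalues of the minimal $F$ are zeros of order exactly two, and all other zeros in the disk are simple.

This is a condition on the true system alone. It forces $\Phi^\star$ to have degree exactly $n_\star$, since otherwise $E\equiv0$ would occur.

**Proposition 4.** *Assumption 1 holds for Lebesgue-almost every $\theta^\star\in\Theta_{n_\star}$, with alternative (a) if $p\ge2$. It also holds, with (a), whenever the lag-one covariance $\Phi_1^\star$ has rank $n_\star$.*

### 3.2 Lyapunov Stability

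Equilibria are never isolated, because the state basis is free. Analyticity takes the place of isolation. Call a critical point *second-order* if $\nabla^2\ell\succeq0$ there.

**Proposition 5.** *Let $0\le\tau<1$.*

1. *Local minimizers of $\ell$ are Lyapunov stable, and every trajectory with a limit point in $\Theta_n$ converges to an equilibrium.*
2. *If $\tau>0$, then $\ell$ attains its minimum and every trajectory converges in $\Theta_n$.*
3. *The initial conditions that converge to an equilibrium which is not second-order form a null set.*

## 4 Main Results: Convergence of EM

It remains to locate the second-order equilibria. The next theorem is the core of the paper and is proved in Appendix F.

**Theorem 6 (No spurious second-order equilibria).** *Let Assumption 1 hold and $n\ge n_\star$. Let $\tau_i>0$, $\tau_i\to0$ and $\|\hat\Phi^{(i)}-\Phi^\star\|_w\to0$. If $\theta_i$ is a second-order critical point of the corresponding cost, then $\|\Phi_{\theta_i}-\Phi^\star\|_\infty\to0$. If $n=n_\star$, then after changes of basis the $\theta_i$ lie in a compact subset of $\Theta_n$.*

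### 4.1 Global Convergence of MAP-EM

**Theorem 7 (Global convergence).** *Let Assumption 1 hold and $n\ge n_\star$. For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $0<\tau\le\eta$ and $\|\hat\Phi-\Phi^\star\|_w\le\eta$, then MAP-EM converges from every $\hat\theta_0\in\Theta_n$, and for almost every $\hat\theta_0$ its limit satisfies*
$$\|\Phi_{\hat\theta_\infty}-\Phi^\star\|_\infty\le\varepsilon.$$
*If $n=n_\star$, then also $\|\Phi_{\hat\theta_\infty}-\Phi_{\rm ML}\|_\infty\le c\tau$. Here $\Phi_{\rm ML}$ is the spectrum of a global minimizer of $L$, and $c$ depends only on $\Phi^\star$.*

*Proof.* By Proposition 5, every trajectory converges and almost every limit is second-order. If no $\eta$ worked, these limits would provide a sequence contradicting Theorem 6.

Now let $n=n_\star$. Minimal realizations modulo similarity form a manifold. The quotient map is a submersion, and the map from this manifold to $\Psi$ is an immersion. At the true system, $L^\star$ has the positive definite Hessian $\int\operatorname{tr}(\Phi^\star\delta\Psi)^2$. For small $\eta$, the cost $L$ is therefore uniformly strongly convex in a fixed chart around that point, with a unique critical point $\Phi_{\rm ML}$ there.

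By Theorem 6, for small $\eta$ all second-order points map into this chart and, up to basis, lie in one compact set of minimal systems. On that set $R$ and $\nabla R$ are bounded. The gradient of $L$ in the chart is thus $O(\tau)$, which gives the distance bound.

Finally, apply this to a global minimizer $\theta_\tau$ of $\ell$. For any $\theta$, we have $L(\theta_\tau)\le L(\theta)+\tau(R(\theta)-R(\theta_\tau))$. Letting $\tau\to0$ shows that $\Phi_{\rm ML}$ minimizes $L$ globally. ∎

**Corollary 8 (One record, fixed prior).** *Let Assumption 1 hold and $n\ge n_\star$. Fix $\nu>0$, and let $M\to\infty$ with $M=o(T^{1/4})$. Draw $\hat\theta_0$ from any density on $\Theta_n$. With probability tending to one, MAP-EM is well defined and converges, and $\|\Phi_{\hat\theta_\infty}-\Phi^\star\|_\infty\to0$ in probability. If $n=n_\star$, the limit is within $O(1/T)$ of $\Phi_{\rm ML}$ with probability tending to one.*

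*Proof.* The true covariances decay geometrically. By the Gaussian fourth-moment formula, each sample autocovariance has mean squared error $O(1/T)$, uniformly in the lag. Hence $\mathbb E\|\hat\Phi-\Phi^\star\|_w=O(M^2/\sqrt T)+o(1)\to0$. Apply Theorem 7 with $\tau=\nu/T$. ∎

### 4.2 Flat Priors and Exceptional Systems

Without the prior we obtain a dichotomy.

**Theorem 9 (Flat prior).** *Let $\tau=0$, $\hat\Phi=\Phi^\star$ and $n\ge n_\star$, and let Assumption 1 hold with (a). From almost every initial condition, EM either converges to a system with spectrum $\Phi^\star$ or eventually leaves every compact subset of $\Theta_n$.*

*Proof.* By Proposition 5, almost every trajectory with a limit point converges to a second-order point of $L^\star$. If its spectrum is wrong, it has degree $m<n_\star$ by Proposition 3. Step 6 of Appendix F then gives a zero of $E$, contradicting (a). ∎

Some true systems must be excluded from Theorem 7. Take $y_t=u_t+\frac12u_{t-2}$ with $u$ scalar white noise, let $\hat\Phi=\Phi^\star$, and normalize $S=I$. Consider the point $F=U=V=0$, $\Psi_0=(1-\tau)/\Phi_0^\star$. Near it, (5) and Jensen's inequality give
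$$\ell\ge\Psi_0\Phi_0^\star-(1-\tau)\log\Psi_0+VFU+c\tau(|F|^2+|U|^2+|V|^2)$$
for some $c>0$, with equality at the point itself. The term $VFU$ is cubic. This white-noise model is therefore a local minimizer for every $\tau\in(0,1)$, and it traps an open set of trajectories.

## 5 Conclusion and Next Steps

For almost every linear dynamical system, an arbitrarily weak determinant prior makes EM converge globally, although EM has continua of equilibria.

Several questions remain open. We give no iteration bound, and $\eta$ is not explicit. Corollary 8 uses truncated autocovariances and does not cover the exact finite-record likelihood. The proof allows correlated process and measurement noise, and does not apply when the fitted $\Pi$ is forced to be block diagonal. We also do not know whether the second alternative of Theorem 9 can occur with positive probability.

## Appendix A. Proof of Proposition 1

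(i) The spectrum of $(x,y)$ is $K^{-1}$, and $\theta$ is recovered from its coefficients by regression. So the map is injective, with analytic inverse.

Conversely, take $K$ in the cone and a Gaussian process $(x,y)$ with spectrum $K^{-1}$. The inverse spectrum of $x$ is $J-BD^{-1}B^*$, a positive trigonometric polynomial of degree at most one. By the matrix Fejér–Riesz theorem, $x$ is a stable first-order autoregression with nonsingular noise. The process $y_t-D^{-1}(B_0^\top x_t+B_1^\top x_{t+1})$ is white with covariance $D^{-1}$ and is independent of $x$. Hence (1) holds. Stability gives $\int\log|\det N|=0$, and the determinant formula follows.

(ii) In the same way, $J=(I-z\tilde A)^*\tilde Q^{-1}(I-z\tilde A)$ with $\tilde A$ stable. Put $S=\int J^{-1}$ and $F=S^{-1}\tilde AS$. Then $J_1=-\tilde Q^{-1}\tilde A$, and $(J^{-1})_j=SF^j$ for $j\ge0$. The functions $J\succ0$ correspond exactly to the pairs $(S,F)$ with
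$$\mathcal T=\begin{bmatrix}S&F^\top S\\SF&S\end{bmatrix}\succ0.$$
Taking both Schur complements of $\mathcal T$ gives $\det\tilde Q=\det(S-F^\top SF)$.

Define $(U,V)$ by the invertible linear substitution
$$\begin{bmatrix}-V^\top\\SU\end{bmatrix}=\mathcal T\begin{bmatrix}B_0\\B_1\end{bmatrix}.$$
Expanding $J^{-1}B$ gives the formula for $H$. Since $\Psi=D-B^*H$, for $j\ge1$ we get
$$\Psi_j=-B_0^\top H_j-B_1^\top H_{j+1}=VF^{j-1}U.$$
We may replace $D$ by $\Psi_0$, and $K\succ0$ means $J\succ0$ and $\Psi\succ0$. Block inversion of $K$ gives the formula for $P$. Finally, $\det K=\det J\det\Psi$ gives $R=\rho+\int\log\det\Psi$, which is (5). ∎

## Appendix B. Proof of Lemma 2

We first record a compactness criterion:

**(C)** A subset of $\Theta_n$ on which $K$, $\det\Pi$ and $\det P$ are bounded is relatively compact.

Indeed, the diagonal blocks of $\int K$ are $(\Pi^{-1})_{xx}+\Gamma^\top\Pi^{-1}\Gamma$ and $(\Pi^{-1})_{yy}$. So $\Pi^{-1}$ is bounded, and then so are $\Pi$ and $\Gamma$. Since $P-APA^\top=\Pi_{xx}\succeq cI$, the matrix $P$ is bounded and $A$ is uniformly stable.

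The Hessian of $-\int\log\det K$ is $\int\operatorname{tr}(K^{-1}\delta K)^2$, which is positive definite. Also,
$$u^\top P^{-1}u=\min\Big\{\int\xi^*K\xi:\ \xi=(\xi_x,\xi_y)\in L^2,\ \int\xi_x=u\Big\}.$$
Thus $P^{-1}$ is matrix concave in $K$, and $\log\det P$ is convex. This proves $\nabla^2\mathcal A\succ0$.

The function $\mathcal B$ depends on $D$ only through $-\operatorname{tr}D\hat\Phi_0$. Its Hessian in $(J,B)$ is
$$2\int\big|J^{-1/2}(\delta B-\delta J\,H)\hat\Phi^{1/2}\big|^2+\int\operatorname{tr}(J^{-1}\delta J)^2,$$
which is positive definite. Its first variation is $-\int\operatorname{tr}\delta K\,\Sigma_\theta$. So (4) minimizes $\mathcal A(K)-\nabla\mathcal B(K_k)\cdot K$.

For $\tau>0$, the linear term is at least $c\|K\|_\infty$, because $\Sigma_{\hat\theta_k}\succ0$. Both $\log\det\Pi$ and $\log\det P$ are bounded below by a multiple of $-\log\|K\|_\infty$. Sublevel sets therefore satisfy (C), and a minimizer exists.

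For $\tau=0$, the smoothed covariance of $(x_t,x_{t+1},y_t)$ is positive definite, with equal diagonal blocks for $x_t$ and $x_{t+1}$. The regression then has $\Pi\succ0$, and $A$ is stable by the Lyapunov equation.

Uniqueness and analyticity follow from $\nabla^2\mathcal A\succ0$. A change of basis alters the objective in (4) only by a constant, so the map commutes with it. ∎

## Appendix C. Proof of Proposition 3

By Proposition 1 at order $m$, the spectrum $\Phi$ has a stable realization $(A,C,G)$ of order $m$. Let $X,Y$ solve
$$X=AXF^\top+GU^\top,\qquad Y=F^\top YA+V^\top C.\tag{7}$$
Define $X_\star,Y_\star$ in the same way from $(A_\star,C_\star,G_\star)$. The first variation of $L^\star$ is $\int\operatorname{tr}\delta\Psi(\Phi^\star-\Phi)$. Varying $\Psi_0,V,U,F$ in turn gives
$$\Phi_0^\star=\Phi_0,\quad C_\star X_\star=CX,\quad Y_\star G_\star=YG,\quad Y_\star A_\star X_\star=YAX.\tag{8}$$
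By (7), these imply $Y_\star X_\star=YX$.

We show that $YX$ is invertible. Split the doubly infinite Toeplitz operators of $\Phi$ and $\Psi$ into future and past blocks. The Hankel block of $\Psi$ factors as $\Psi_{+-}=\mathcal O\mathcal C$, where the observability and controllability matrices $\mathcal O,\mathcal C$ of $(F,U,V)$ have rank $m$. From $\Psi\Phi=I$ we get $\Psi_{++}\Phi_{+-}+\Psi_{+-}\Phi_{--}=0$. Hence
$$YX=\mathcal O^\top\Phi_{+-}\mathcal C^\top=-(\mathcal O^\top\Psi_{++}^{-1}\mathcal O)(\mathcal C\Phi_{--}\mathcal C^\top).$$
Both factors are positive definite. So $Y_\star X_\star$ has rank $m$, which forces $m\le n_\star$.

If $m=n_\star$, then $X_\star X^{-1}$ has inverse $Y^{-1}Y_\star$. By (8), it is a similarity between the two realizations. ∎

## Appendix D. Proof of Proposition 4

We have
$$E(a)=C_\star(I-aA_\star)^{-1}G_\star-C(I-aA)^{-1}G.$$
If $\Phi_1^\star=C_\star G_\star$ has rank $n_\star$, the first term has rank $n_\star$ and the second has rank at most $m$. This proves the last assertion.

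For the first assertion, use the coordinates $(A,C,G,\Phi_0,P)$ on $\Theta_n$, in which
$$\Pi=\begin{bmatrix}P&G\\G^\top&\Phi_0\end{bmatrix}-\Gamma P\Gamma^\top.\tag{9}$$
It suffices to show that the bad tuples $(A_\star,C_\star,G_\star,\Phi^\star_0)$ are null in their space, whose dimension is $q=n_\star^2+2n_\star p+p(p+1)/2$. Fix $m<n_\star$ and let $d=n_\star-m$.

**Parameterizing the stationary pairs.** Let $\mu=(F,U,V,\Psi_0)$ be minimal and stationary. Normalize $(A,C,G)$ by $X=I$. Then $(A,C,G,Y)$ is a semialgebraic function of $\mu$.

Form a basis $Z$ of $\mathbb R^{n_\star}$ from the columns of $X_\star$ and any basis of $\ker Y_\star$. In this basis, (7) and (8) give
$$A_\star=\begin{bmatrix}A&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad G_\star=\begin{bmatrix}G\\G_2\end{bmatrix},\qquad C_\star=\begin{bmatrix}C&C_2\end{bmatrix},$$
$$A_{21}F^\top+G_2U^\top=0,\qquad F^\top YA_{12}+V^\top C_2=0.\tag{10}$$
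By minimality, each equation in (10) has a solution space of dimension $dp$. The tuples $(\mu,A_{12},A_{21},A_{22},G_2,C_2,Z)$ satisfying (10) therefore form a semialgebraic manifold $\mathcal I$ of dimension $q+m^2+d^2$.

Let $\mathcal I_{\rm bad}$ consist of the tuples that give a valid true system and violate (a) if $p\ge2$, or (b) if $p=1$. This set is semialgebraic. Each nonempty fiber of its projection to the true system has dimension at least $m^2+d^2$, because the realization $\mu$ and the basis of $\ker Y_\star$ are free. So it suffices to show that $\mathcal I_{\rm bad}$ has empty interior in $\mathcal I$.

**Factoring the residual.** We may take $F$ invertible with simple eigenvalues, since such $\mu$ are dense. Then $(A_{22},G_2,C_2)$ is free, and
$$A_{12}=-M_1C_2,\quad A_{21}=-G_2M_2,\qquad M_1=Y^{-1}F^{-\top}V^\top,\quad M_2=U^\top F^{-\top}.$$
Block inversion gives $E=\Omega_1\tilde E\Omega_2$, where
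$$\Omega_1=I-aC(I-aA)^{-1}M_1,\qquad \Omega_2=I-aM_2(I-aA)^{-1}G,$$
$$\tilde E=C_2(I-aA_{22}-G_2\Xi C_2)^{-1}G_2,\qquad \Xi=a^2M_2(I-aA)^{-1}M_1.$$
By (7), both $A+M_1C$ and $A+GM_2$ are similar to $F^{-\top}$. Hence
$$\det\Omega_1=\det\Omega_2=\frac{\det(I-aF^{-\top})}{\det(I-aA)}.$$
This function vanishes exactly at the eigenvalues of $F$, and only to first order.

Let $\mathcal G(a)=C_2(I-aA_{22})^{-1}G_2$. Near a zero of $\tilde E$, the Woodbury formula shows that $I-aA_{22}$ is invertible and that $\mathcal G=\tilde E(I+\Xi\tilde E)^{-1}$. So each zero of $\tilde E$ is a zero of $\mathcal G$ of the same order.

**The case $p=1$.** The numerator of $\mathcal G$ can be any polynomial of degree below $d$. For generic $(A_{22},G_2,C_2)$, its roots are thus simple and avoid the origin, the circle and the eigenvalues of $F$. This gives (b).

**The case $p\ge2$.** The numerators of $\mathcal G_{11}$ and $\mathcal G_{22}$ can be any two such polynomials, so generically they are coprime. Then $E$ can vanish only at an eigenvalue $a$ of $F$. There $\Omega_1(a)$ and $\Omega_2(a)$ have rank $p-1\ge1$.

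The value $E(a)$ is rational in $(A_{22},G_2,C_2)$. For $A_{22}=0$ and small $G_2,C_2$, its leading term is $\Omega_1(a)C_2G_2\Omega_2(a)$, which is not identically zero. So generically $E(a)\ne0$, which gives (a). ∎

## Appendix E. Proof of Proposition 5

(1) Let $K^+$ be the successor of $K$. Convexity of $\mathcal B$ and (6) give
$$\ell(K)-\ell(K^+)\ge\mathcal A(K)-\mathcal A(K^+)-\nabla\mathcal A(K^+)\cdot(K-K^+),$$
and also $\nabla\ell(K)=\nabla\mathcal A(K)-\nabla\mathcal A(K^+)$. Descent is thus strict away from equilibria, so limit points are equilibria.

Near an equilibrium with value $\bar\ell$, we have $\ell(K)-\ell(K^+)\gtrsim|K^+-K|^2$ and $|\nabla\ell(K)|\lesssim|K^+-K|$. We now follow Absil et al. (2005). The Łojasiewicz inequality gives $|\ell-\bar\ell|^{1-\beta}\lesssim|\nabla\ell|$ locally, for some $\beta\in(0,1)$. As long as $\ell(K^+)\ge\bar\ell$, it follows that
$$|K^+-K|\lesssim(\ell(K)-\bar\ell)^\beta-(\ell(K^+)-\bar\ell)^\beta.$$
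Summing shows that a trajectory which starts close enough, and does not fall below $\bar\ell$ while nearby, stays close and has finite length. Both claims follow.

(2) We show that sublevel sets of $\ell$ are compact on the slice $S=I$. There both terms of $\rho$ in (5) are nonnegative. On a sublevel set, $\Psi_0$, $P$ and $\det\Pi$ are therefore bounded, and $\|F\|\le r<1$.

The function $|\det(I-zF)|^2\Psi$ is a positive trigonometric polynomial of degree at most $n$ with bounded mean. So $\Psi$ is uniformly bounded. The bound on $P$ then bounds $H$ in $L^2$. As $J$ is bounded, so are $B=JH$ and $D=\Psi_0+\int H^*JH$. Criterion (C) applies, and $\ell$ attains its minimum.

After changes of basis, a subsequence of any trajectory thus tends to an equilibrium whose value is $\lim_k\ell(\hat\theta_k)$. Apply the estimate in (1) from one sufficiently late transformed iterate. The transformed trajectory converges, and hence so does the original.

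(3) The update depends only on $(J,B)$. The Jacobian of $(J,B)\mapsto(J^+,B^+)$ is a principal block of $(\nabla^2\mathcal A)^{-1}$ times the $(J,B)$ block of $\nabla^2\mathcal B$. It is invertible by Lemma 2.

At an equilibrium that is not second-order, $(\nabla^2\mathcal A)^{-1}\nabla^2\mathcal B$ has an eigenvalue above one. Its $D$ columns vanish, so the reduced Jacobian has the same eigenvalue.

For a $C^1$ self-map of an open set with everywhere invertible Jacobian, the points converging to fixed points with an eigenvalue of modulus above one form a null set (Lee et al., 2019). This proves the claim. ∎

## Appendix F. Proof of Theorem 6

We use two classical facts about functions on the circle. The first is Douglas's formula
$$\langle f,g\rangle:=\sum_j|j|\operatorname{tr}f_jg_j^*=\iint\frac{\operatorname{tr}\,(f(z)-f(w))(g(z)-g(w))^*}{|z-w|^2}.$$
Write $[f]^2=\langle f,f\rangle$. The second is that, if the block Hankel matrix $(f_{j+l-1})_{j,l\ge1}$ has rank at most $r$, then
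$$\sum_{j\ge1}|f_j|\le2\sqrt r\Big(\sum_{j\ge1}j|f_j|^2\Big)^{1/2}.\tag{11}$$
To see this, note that every $f_j$ lies on the diagonal or the superdiagonal. The sum along either is at most the nuclear norm, which is at most $\sqrt r$ times the Hilbert–Schmidt norm.

It suffices to prove the conclusions along a further subsequence of any subsequence. We pass to subsequences freely and usually omit the index $i$. Constants in $\lesssim$ do not depend on $i$.

Write $\ell=L_\tau+\tau\rho$ as in (5), and set
$$\Delta=\hat\Phi-(1-\tau)\Phi,\qquad E_i(a)=\sum_{j\ge1}\Delta_ja^{j-1}.$$
Along any curve,
$$L_\tau'=\int\operatorname{tr}\Psi'\Delta,\qquad L_\tau''=\int\operatorname{tr}\Psi''\Delta+(1-\tau)\int\operatorname{tr}(\Phi\Psi')^2.\tag{12}$$
Choose the basis in which $S=I$, and let $\kappa=\operatorname{tr}(I-F^\top F)^{-1}$. Then $\|F\|^2\le1-1/\kappa$, so $\sum_j\|F^j\|\le2\kappa$.

**Step 1: the smoothing inequality.** Scaling $(U,V,\Psi_0)$ to $(sU,sV,s^2\Psi_0)$ leaves $\rho$ unchanged. Criticality gives $\int\operatorname{tr}\Psi\hat\Phi=(1-\tau)p$. Adding a positive multiple of $I$ to $\Psi_0$ does not increase $\rho$, so $(1-\tau)\operatorname{tr}\Phi_0\le\operatorname{tr}\hat\Phi_0$. Thus $\Psi_0$ and $\Phi_0$ are bounded, and so is $\Psi_0^{-1}\preceq\Phi_0$.

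Now replace $(F,U)$ by $(rF,rU)$ with $r<1$. This multiplies $\Psi_j$ and $H_j$ by $r^{|j|}$, so it convolves both functions with the Poisson kernel. Convolution preserves the inequality
$$\begin{bmatrix}H\Phi H^*&H\\H^*&\Psi\end{bmatrix}\succeq0.$$
Taking a Schur complement and integrating shows that $P(r)\preceq P(1)$. Hence $\log\det P(r)$ has nonnegative derivative at $r=1$. Criticality in $r$ gives
$$(1-\tau)\mathcal J(\Psi)+2\tau(\kappa-n)\le-\langle\Psi,\hat\Phi\rangle,\tag{13}$$
where
$$\mathcal J(\Psi)=-\langle\Psi,\Phi\rangle=\iint\frac{\operatorname{tr}[\Psi(z)\Phi(w)+\Psi(w)\Phi(z)-2I]}{|z-w|^2}.\tag{14}$$
The numerator is $\sum_l(\lambda_l+\lambda_l^{-1}-2)\ge0$, where $\lambda_l>0$ are the eigenvalues of $\Psi(z)\Phi(w)$. The right side of (13) is at most $\operatorname{tr}\Psi_0\,\|\hat\Phi\|_w$. Therefore $\mathcal J(\Psi)\lesssim1$ and $\tau\kappa\lesssim1$.

**Step 2: uniform bounds on the spectrum.** For a unit vector $u\in\mathbb C^p$, let $\psi=u^*\Psi u$. The ratio $\psi(z)/\psi(w)$ lies between the extreme $\lambda_l$, and $\lambda+\lambda^{-1}-2\ge(\log\lambda)^2$. So $[\log\psi]^2\le\mathcal J(\Psi)$.

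Let $g_s=\psi/(\psi+e^s)=\sigma(\log\psi-s)$, where $\sigma$ is the logistic function. Since $\int_{\mathbb R}\sigma'(s)^2ds\le1$, Douglas's formula gives
$$\int_{\mathbb R}[g_s]^2\,ds\le[\log\psi]^2.$$
Each $g_s$ is rational of degree at most $2n$. If $\min\log\psi+1\le s\le\max\log\psi-1$, its oscillation exceeds $1/3$, so $[g_s]\gtrsim1$ by (11). Hence $\log\psi$ has bounded oscillation.

The mean of $\psi$ is bounded above and below by Step 1. So $\|\Psi\|_\infty+\|\Phi\|_\infty\lesssim1$.

The numerator in (14) equals $|\Phi(z)^{1/2}(\Psi(z)-\Psi(w))\Phi(w)^{1/2}|^2$, and it is symmetric in $\Psi$ and $\Phi$. It therefore dominates a constant multiple of
$$|\Psi(z)-\Psi(w)|^2+|\Phi(z)-\Phi(w)|^2.\tag{15}$$
In particular, $[\Psi]\lesssim1$.

**Step 3: bounded Gramians.** Let $W_c=\int H_+H_+^*$ and $W_o=\int H_-H_-^*$ be the controllability and observability Gramians of $(F,U,V)$. By Step 2 and the orthogonality of $H_+$ and $H_-$,
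$$P\succeq I+c(W_c+W_o),\qquad \operatorname{tr}W_cW_o=\sum_{j\ge1}j|\Psi_j|^2\lesssim1.$$
The function $L_\tau$ does not depend on $S$, and $\tau>0$. So $\rho$ is critical in every symmetric direction $\delta S=W$. With Cauchy–Schwarz and $\int H\Phi H^*\preceq P$, this gives
$$\begin{aligned}\operatorname{tr}(I-F^\top F)^{-1}(W-F^\top WF)&=\operatorname{tr}P^{-1}W+2\operatorname{Re}\int\operatorname{tr}P^{-1}W H_+\Phi H^*\\&\le\operatorname{tr}P^{-1}W+c'(\operatorname{tr}WP^{-1}WW_c)^{1/2}.\end{aligned}\tag{16}$$
Take $W=W_o$. The right side is bounded, because $W_oP^{-1}W_o\preceq c^{-1}W_o$. The left side is $\operatorname{tr}V(I-F^\top F)^{-1}V^\top$. Hence $V^\top V\preceq c''(I-F^\top F)$, and summing the Gramian series gives $W_o\preceq c''I$.

For $W_c$, put $\tilde H=H_++S^{-1}H_-$ and rewrite
$$\rho=\log\det\Big(S^{-1}+\int\tilde H\Phi\tilde H^*\Big)-\log\det(S^{-1}-FS^{-1}F^\top).$$
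The same argument with $\delta(S^{-1})=W_c$ bounds $W_c$. Thus $U$, $V$, $P$ and $\|H\|_2$ are bounded.

**Step 4: the limit is stationary, and convergence is uniform.** We may assume that $(F,U,V,\Psi_0)$ converges. The limit of $F$ is a contraction, so it is the orthogonal direct sum of a stable block and an orthogonal block. Use the corresponding spectral projections to change bases so that
$$F=F_1\oplus F_2\quad\text{for each large }i,\qquad S\to I.$$
Here $F_1$ has a stable limit and $F_2$ an orthogonal limit. All earlier bounds persist up to constants, and $\|(S-F^\top SF)^{-1}\|\lesssim\kappa$.

Bounded Gramians force $U_2,V_2\to0$. Since $[\Psi]\lesssim1$, we have $\Psi\to\Psi^\infty$ in $L^2$, where $\Psi^\infty$ is realized by the limit of the first block. By Step 2, $\Psi^\infty\succ0$ and $\Phi\to\Phi^\infty=(\Psi^\infty)^{-1}$ in $L^2$. We may assume convergence almost everywhere.

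Fix a variation of $(F_1,U_1,V_1,\Psi_0)$. Accompany it by $\delta S=W_1\oplus0$, where $W_1$ solves
$$W_1-F_1^\top W_1F_1=\delta F_1^\top F_1+F_1^\top\delta F_1$$
for the limiting $F_1$. Then $\delta(S-F^\top SF)\to0$, while $\delta P$ stays bounded. So $\tau\,\delta\rho=o(\tau\kappa)+O(\tau)\to0$. Passing to the limit in (12) shows that $\Psi^\infty$ is stationary.

The particular variation $(\delta F_1,\delta U_1)=(F_1,U_1)$ gives $-\langle\Psi^\infty,\Phi^\star\rangle=\mathcal J(\Psi^\infty)$. So the right side of (13) tends to $\mathcal J(\Psi^\infty)$. By Fatou's lemma, $\liminf\mathcal J(\Psi)\ge\mathcal J(\Psi^\infty)$. Consequently,
$$\tau\kappa\to0,\qquad \mathcal J(\Psi)\to\mathcal J(\Psi^\infty).$$
By (15) and generalized dominated convergence, $[\Psi-\Psi^\infty]\to0$ and $[\Phi-\Phi^\infty]\to0$. By (11), the coefficients of $\Phi$ converge in $\ell^1$. Hence $\Phi\to\Phi^\infty$ uniformly, and $E_i\to E$ uniformly on the closed disk.

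If the second block is absent, then $W=\sum_j(F^j)^\top F^j$ is bounded in the basis of Step 3. Using it in (16) gives $\kappa\lesssim1$, so the parameters converge inside $\Theta_n$. This case occurs when $\Phi^\infty=\Phi^\star$ and $n=n_\star$, because the first block must then have order $n$.

It remains to exclude $\Phi^\infty\ne\Phi^\star$, which we now assume. By Proposition 3, $\Psi^\infty$ has degree $m<n_\star$, so Assumption 1 applies to $E$.

**Step 5: no mode reaches the circle.** Suppose the second block is present. Its Gramians $W_{c,2},W_{o,2}$ are bounded. The contribution of the first block converges to $\Psi^\infty$ in $[\cdot]$, and so does $\Psi$ itself. Hence
$$\operatorname{tr}W_{c,2}W_{o,2}=\sum_{j\ge1}j|V_2F_2^{j-1}U_2|^2\to0.$$

Fix unit vectors $u,v\in\mathbb R^p$ and let $\chi_i=u^\top E_iv$. Vary $\delta U_2=bv^\top$ and $\delta V_2=uh^\top$. By (12),
$$L_\tau''=4h^\top\chi_i(F_2)b+O(h^\top W_{c,2}h+b^\top W_{o,2}b).$$
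For the prior term, $\rho''\le\operatorname{tr}P^{-1}P''$ and $H''=0$. Therefore
$$\rho''\lesssim\|H'\|_2^2+\|\Psi''\|_\infty+\|\Psi'\|_\infty^2\lesssim\kappa(|b|^2+|h|^2).$$
The first two norms are bounded using $\sum_j\|F^j\|\lesssim\kappa$. For the third, use (11) together with
$$\sum_{j\ge1}j|h^\top F_2^{j-1}U_2|^2=\sum_{j\ge0}h^\top F_2^jW_{c,2}(F_2^j)^\top h\lesssim\kappa|h|^2$$
and its analogue for $b$.

Put $W_c'=W_{c,2}+\tau\kappa I$ and $W_o'=W_{o,2}+\tau\kappa I$. Since $\ell''\ge0$ for both signs of $b$,
$$|h^\top\chi_i(F_2)b|\lesssim h^\top W_c'h+b^\top W_o'b.$$
Thus $\chi_i(F_2)=(W_c')^{1/2}Q(W_o')^{1/2}$ with $Q$ bounded. Its spectral radius is at most a constant times $(\operatorname{tr}W_c'W_o')^{1/2}$, which tends to zero.

So $u^\top E(a)v=0$ at every eigenvalue $a$ of the limiting $F_2$, for all $u,v$. Since $|a|=1$, this contradicts Assumption 1. The second block is therefore absent, and $\theta_i\to\theta_\infty\in\Theta_n$. The limit is a second-order point of $L^\star$.

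**Step 6: hidden modes are zeros of $E$.** We work at $\theta_\infty$. Call an eigenvalue of $F$ *hidden* if it is unobservable or uncontrollable. One exists, because $m<n$.

Suppose $Fw=aw$ and $Vw=0$ with $w\ne0$. The uncontrollable case follows by transposition. Variations of $F$ and $U$ with range in the unobservable subspace leave $\Psi$ unchanged. They lie in the kernel of $\nabla^2L^\star$, because this Hessian is positive semidefinite. We extend the Hessian bilinearly to complex directions.

Pairing $\delta U=wv^\top$ with $\delta V=uh^\top$ gives $(h^\top w)\,u^\top E(a)v=0$ for all $u,v,h$. So $E(a)=0$. This contradicts alternative (a), and only (b) remains.

**Step 7: degenerate saddles for a scalar output.** Now $p=1$ and (b) holds.

*Structure of the limit.* Keep $a,w$ as above. Pairing $\delta F=wh^\top$ with arbitrary $\delta V$ gives
$$E_a(F)U=0,\qquad E_a(s)=\frac{E(s)-E(a)}{s-a}.\tag{17}$$
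Pairing it with $\delta F=gb^\top$, where $b^\top w=1$, gives
$$\sum_{j,l,r\ge0}(\Phi^\star-\Phi^\infty)_{j+l+r+3}\,(VF^jg)\,a^l\,(h^\top F^rU)=0.$$
If $a$ were an eigenvalue of the minimal realization, the sequence $(a^j)_j$ would lie in both the column space and the row space of the Hankel matrix of $\Psi^\infty$. We could then choose $g,h$ with $VF^jg=a^j$ and $h^\top F^rU=a^r$. The last display would give $E''(a)=0$, contrary to (b).

So each hidden eigenvalue $a$ is a simple zero of $E$. By (17), $U$ has no component in its generalized eigenspace. Then $a$ is also uncontrollable, and the transposed argument shows the same for $V$.

Split $F=F_1\oplus F_2$ anew, with all hidden eigenvalues in the second block. The first block is minimal, and $U_2=V_2=0$. The Hessian in $(U_2,V_2)$ is $4\,\delta V_2E(F_2)\delta U_2$, so $E(F_2)=0$. Moreover, $E'(F_2)$ is invertible.

*The prior is critical at the limit.* Block-diagonalize each $\theta_i$ correspondingly, by convergent changes of basis, and put $\zeta=|U_2|+|V_2|\to0$. Consider the Hessian of $\ell$ at $\theta_i$ in the two directions $\delta F_2=I$ and $\delta V_2=h^\top$, with $|h|=1$. By (12), its diagonal entries are $O(\tau+\zeta^2)$, and its off-diagonal entry is
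$$2h^\top E_i'(F_2)U_2+O(\tau+\zeta^2).$$
Positive semidefiniteness gives $|U_2|\lesssim\tau+\zeta^2$. The same holds for $V_2$, so $\zeta\lesssim\tau$.

The gradient of $L_\tau$ in $(F_2,U_2,V_2)$ is $O(\zeta^2+\zeta|E_i(F_2)|)=o(\tau)$. Its gradient in $S$ is zero. Dividing $\nabla\ell=0$ by $\tau$ shows that $\nabla\rho(\theta_\infty)$ vanishes in all these coordinates.

Since $\rho$ is invariant under changes of basis, $\nabla\rho(\theta_\infty)$ also annihilates infinitesimal similarities of $(F,U,V)$. As $F_1$ and $F_2$ have disjoint spectra, these similarities produce all off-diagonal variations of $F$, up to variations of $U_2,V_2$.

At $\theta_\infty$, the variation $\delta\Psi$ depends only on $\delta\Psi_0$ and on the variation of the minimal first block. It vanishes only if $\delta\Psi_0=0$ and that variation is an infinitesimal similarity. Thus $\rho$, and with it $R$, is critical along every curve through $\theta_\infty$ on which the output spectrum is constant.

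*The contradiction.* Use the coordinates (9). The spectrum $\Phi^\infty$ has a realization of order $m<n$, so $(A,C,G)$ is not minimal. There is thus a real $w\ne0$ with either $CA^jw=0$ for all $j$, or $w^\top A^jG=0$ for all $j$.

Vary $A$ by $wh^\top$ in the first case and by $hw^\top$ in the second, keeping $(C,G,\Phi_0,P)$ fixed. The spectrum does not change. Since $J_1=-[\,I\ \ 0\,]\Pi^{-1}\Gamma$, equation (9) gives
$$0=\delta R=-2\operatorname{tr}(\delta A^\top J_1P)\qquad\text{for all }h.$$
So $J_1$ is singular, and by Proposition 1 so is $F$. Every eigenvalue of $F$ is a zero of $E$, by (b) for the first block and by Step 6 for the second. Hence $E(0)=0$, which contradicts (b).

Therefore $\Phi^\infty=\Phi^\star$, and Step 4 gives both conclusions. ∎
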